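\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\Be}{Beta}
\DeclareMathOperator{\logit}{logit}
\newcommand{\done}{\hfill\rule{0.5em}{0.5em}\par\medskip}
\newcommand{\later}{\noindent\textbf{Proof.} Given in the Appendix.\done}
\newcommand{\proofof}[1]{\medskip\noindent\textbf{Proof of #1}\par\nopagebreak\smallskip}

\title{Consistency of the P\'olya Tree Two-sample Test by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Holmes, Caron, Griffin and Stephens that the truncated P\'olya tree Bayes factor for comparing two samples is consistent under the null and under the alternative. The contribution of each junction of the tree is compared with the hypergeometric probability of a $2\times2$ table. Counting tables then settles the null, and comparing neighbouring tables settles the alternative. The only limit theorem needed is the law of large numbers. The proof covers cells of probability zero and any ratio of sample sizes. With the law of the iterated logarithm added, the method gives the almost sure growth rate under the null, and consistency of the conditional version of the test under both hypotheses.
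\end{abstract}

\section{Introduction}

A basic requirement of a Bayesian test is that it should favour the true hypothesis once enough data have been seen. Suppose that independent random samples are drawn from unknown distributions $F^{(1)}$ and $F^{(2)}$, and that we are to compare
\[
H_0:F^{(1)}=F^{(2)}\quad\text{with}\quad H_1:F^{(1)}\neq F^{(2)}.
\]
\citet{Holmes2015}, in work first posted in 2009, use P\'olya tree priors \citep{Lavine1992} to express the Bayes factor as a product over the junctions of a binary partition. Their main theoretical result, stated as their Theorems 3.1 and 3.2, concerns this product truncated at a fixed level. It tends to infinity if the two distributions agree on the cells of the truncated partition, and to zero if they do not. Here we prove that result from the law of large numbers.

The usual route to consistency for nested models is to write the log Bayes factor as a maximised log likelihood ratio plus a penalty for dimension \citep{Schwarz1978,Kass1995}, and then to show that the first term is small under the null. \citet{Chib2016} give a review. The proof of \citet{Holmes2015} is of this kind. It uses Stirling's formula and the theorem of \citet{Wilks1938}, and under the alternative it adds an expansion of relative entropies and the limit law of a quadratic form. Consistency theorems for related two-sample procedures are given by \citet{Soriano2014} and \citet{Lock2015}.

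Our argument does not pass through a likelihood ratio. Let $N$ be the smaller sample size. When its cells have positive probability, a junction contributes about $N$ times the hypergeometric probability of its table of counts. Under the null, that hypergeometric law is the true law of the table given its margins. The law of large numbers confines the table to $o(N)$ possibilities, so the one observed is likely to have probability much larger than $1/N$. Under the alternative, another table with the same margins is exponentially more probable than the one observed, whose probability must therefore be exponentially small.

Section 2 relates the Bayes factor to the hypergeometric law. Section 3 states the consistency theorems and an almost sure refinement, and Section 4 treats the conditional test, whose partition depends on the data. Section 5 compares the argument with earlier work and Section 6 concludes. The proofs are collected in the Appendix.

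\section{P\'olya tree Bayes factors}

Fix a recursive binary partition of the sample space into measurable cells $B_j$, indexed by binary strings $j$ of length $l(j)$. Thus $B_\emptyset$ is the whole space and $B_j$ is the disjoint union of $B_{j0}$ and $B_{j1}$. A P\'olya tree prior assigns to $B_{j0}$ a fraction $\theta_j\sim\Be(\alpha_{j0},\alpha_{j1})$ of the mass of $B_j$, independently over the junctions $j$. We allow any fixed positive parameters, which includes the usual choice $cm^2$ at level $m$.

Let sample $k$ have size $n^{(k)}$, with $n_j^{(k)}$ observations in $B_j$, and put
\[
n=n^{(1)}+n^{(2)},\qquad N=\min(n^{(1)},n^{(2)}),\qquad m_j=1+\min(n_j^{(1)},n_j^{(2)}).
\]
When working at a single junction $j$ we write its table of counts as
\[
\begin{pmatrix}x_0&x_1\\ y_0&y_1\end{pmatrix}
=\begin{pmatrix}n^{(1)}_{j0}&n^{(1)}_{j1}\\[2pt] n^{(2)}_{j0}&n^{(2)}_{j1}\end{pmatrix},
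\qquad x=x_0+x_1,\quad y=y_0+y_1 .
\]
Let $(\alpha)_k=\alpha(\alpha+1)\cdots(\alpha+k-1)$, with $(\alpha)_0=1$. The prior mean of $\theta_j^u(1-\theta_j)^v$ is $(\alpha_{j0})_u(\alpha_{j1})_v/(\alpha_{j0}+\alpha_{j1})_{u+v}$. Hence the Bayes factor for a common $\theta_j$ against two independent copies is
\begin{equation}\label{eq:b}
b_j=\frac{R_{\alpha_{j0}}(x_0,y_0)\,R_{\alpha_{j1}}(x_1,y_1)}{R_{\alpha_{j0}+\alpha_{j1}}(x,y)},
\qquad\text{where}\quad R_\alpha(u,v)=\frac{(\alpha)_{u+v}}{(\alpha)_u(\alpha)_v}.
\end{equation}
The statistic of \citet{Holmes2015}, truncated at a fixed level $\kappa_0\geq0$, is
\[
BF_{\kappa_0}=\prod_{j\in J}b_j,\qquad J=\{j:l(j)\leq\kappa_0\}.
\]

\subsection{Conditioning on the margins}

A table with given row and column sums is determined by its upper left entry $k$. The hypergeometric law on the tables with the observed margins is
\[
h(k)=\binom{x_0+y_0}{k}\binom{x_1+y_1}{x-k}\bigg/\binom{x+y}{x},\qquad\sum_kh(k)=1 .
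\]
It gives each table a weight inversely proportional to the product of the factorials of its four entries. This has two familiar consequences.
\begin{itemize}
\item[(a)] If $F^{(1)}$ and $F^{(2)}$ give the same mass to $B_{j0}$ and the same mass to $B_{j1}$, then $h$ is the conditional law of $x_0$ given the margins \citep{Fisher1935}. Indeed, the probability of the table is a product of two trinomial probabilities, and equals a function of the margins divided by $x_0!\,x_1!\,y_0!\,y_1!$.
\item[(b)] The step from $k$ to $k-1$, that is
\[
\begin{pmatrix}u_0&u_1\\ v_0&v_1\end{pmatrix}\longmapsto
\begin{pmatrix}u_0-1&u_1+1\\ v_0+1&v_1-1\end{pmatrix},
\quad\text{multiplies $h$ by}\quad\frac{u_0v_1}{(u_1+1)(v_0+1)}.
\]
\end{itemize}

Since $R_1(u,v)=\binom{u+v}{u}$, the weight of the observed table is
\begin{equation}\label{eq:h}
h_j:=h(x_0)=\frac{R_1(x_0,y_0)\,R_1(x_1,y_1)}{R_1(x,y)},
\end{equation}
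which is \eqref{eq:b} with each subscript of $R$ replaced by 1. The next lemma measures the effect of that replacement. We write $A\asymp B$ when $A/B$ lies between two positive constants that depend only on the prior parameters.

\begin{lemma}\label{lem:compare}
For all tables, including those with zero entries,
\[
b_j\asymp m_j\,h_j\left(\frac{m_j}{m_{j0}}\right)^{\alpha_{j0}-1}\left(\frac{m_j}{m_{j1}}\right)^{\alpha_{j1}-1}.
\]
\end{lemma}
\later

\section{The test with a fixed partition}

We take the samples to be initial segments of two independent i.i.d.\ sequences. Limits are along any deterministic sequence of sample sizes with $N\to\infty$. This is weaker than the assumption $n^{(1)}/n\to\beta\in(0,1)$ of \citet{Holmes2015}. No condition is placed on $F^{(1)}$ and $F^{(2)}$ beyond those in the theorems.

\subsection{Consistency}

The truncated null hypothesis says that the distributions agree on the cells that the statistic uses:\footnote{\citet{Holmes2015} write the null for cells of level at most $\kappa_0$, although the last factors of $BF_{\kappa_0}$ use cells of level $\kappa_0+1$. The levels have to be matched, as they are in their proof. Otherwise a pair of distributions first differing at level $\kappa_0+1$ would satisfy the hypotheses of both of their theorems.}
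\[
H_{0,\kappa_0}:\quad F^{(1)}(B_{ji})=F^{(2)}(B_{ji})\quad\text{for all }j\in J\text{ and }i\in\{0,1\}.
\]
Under this hypothesis we write $F(B)$ for the common mass of a cell.

\begin{theorem}\label{thm:null}
Under $H_{0,\kappa_0}$, $\log BF_{\kappa_0}\to\infty$ in probability.
\end{theorem}
\later

\begin{theorem}\label{thm:alt}
Suppose that for some $\epsilon\in J$,
\[
F^{(1)}(B_\epsilon)F^{(2)}(B_\epsilon)>0\quad\text{and}\quad
\frac{F^{(1)}(B_{\epsilon0})}{F^{(1)}(B_\epsilon)}\neq\frac{F^{(2)}(B_{\epsilon0})}{F^{(2)}(B_\epsilon)}.
\]
Then there is $\gamma>0$ such that, almost surely, $BF_{\kappa_0}\leq e^{-\gamma N}$ for all large $N$. In particular $BF_{\kappa_0}\to0$.
\end{theorem}
\later

The two cases are exhaustive. If $H_{0,\kappa_0}$ fails, take a cell of lowest level on which the distributions differ. Its parent $B_\epsilon$ has the same positive mass under both, so Theorem~\ref{thm:alt} applies. For any fixed prior odds in $(0,\infty)$, the posterior probability of the null therefore tends to 1 when $H_{0,\kappa_0}$ holds and to 0 when it fails.

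\subsection{Almost sure behaviour under the null}

\citet{Holmes2015} do not name a mode of convergence, and their appeal to Wilks' theorem gives convergence in probability. The limit under the null also holds almost surely. To show this we use the law of the iterated logarithm in the following form: the relative frequency of an event in $s$ independent trials differs from its probability by $O(\sqrt{(\log\log s)/s})$ almost surely \citep[Section VIII.5]{Feller1968}. For either of our samples this error is $o(r/N)$, where
\[
r=\lceil N^{1/2}(\log N)^{1/4}\rceil .
\]

\begin{lemma}\label{lem:flat}
Let $p_0,p_1>0$, and suppose that a sequence of tables satisfies $x_i/n^{(1)}=p_i+o(r/N)$ and $y_i/n^{(2)}=p_i+o(r/N)$ for $i=0,1$. Then $h(k)=N^{-1/2+o(1)}$ uniformly over $|k-x_0|\leq r$.
\end{lemma}
\later

\begin{theorem}\label{thm:as}
Assume $H_{0,\kappa_0}$. Put $d_j=0$ if $F(B_j)=0$, put $d_j=\alpha_{ji}$ if $F(B_{ji})=0<F(B_j)$, and put $d_j=1/2$ otherwise. Then, almost surely,
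\[
\frac{\log BF_{\kappa_0}}{\log N}\longrightarrow\sum_{j\in J}d_j>0 .
\]
\end{theorem}
\later

Thus the prior parameters affect the exponent of growth only through cells of probability zero.

\section{The conditional test}

\citet{Holmes2015} also propose a test for real-valued data in which the partition is placed at the pooled empirical quantiles. The $i$th cell at level $l$ holds the observations whose pooled ranks lie in $((i-1)n/2^l,\,in/2^l]$. At each junction, $h$ is compared with the extended hypergeometric law, proportional to $h(k)e^{kT}$. The log odds ratio $T=\logit\theta^{(1)}-\logit\theta^{(2)}$ has the prior induced by independent $\theta^{(1)},\theta^{(2)}\sim\Be(\alpha_{j0},\alpha_{j1})$. After cancelling $h(x_0)$, their truncated Bayes factor becomes
\begin{equation}\label{eq:cond}
\widetilde{BF}_{\kappa_0}=\prod_{j\in J}\tilde b_j,\qquad
\frac1{\tilde b_j}=\mathbb E_T\!\left[\frac1{S(T)}\right],\qquad
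S(T)=\sum_kh(k)e^{(k-x_0)T}.
\end{equation}

In this section we assume that $n^{(1)}/n\to\beta\in(0,1)$ and that both distribution functions are continuous. Some restriction on ties is necessary, since a common point mass gives $\widetilde{BF}_{\kappa_0}=1$. The hypothesis $H_{0,\kappa_0}$ now refers to the fixed partition at the dyadic quantiles of $\beta F^{(1)}+(1-\beta)F^{(2)}$. It holds in particular when $F^{(1)}=F^{(2)}$.

\begin{theorem}\label{thm:cond}
If $H_{0,\kappa_0}$ holds, then $\log\widetilde{BF}_{\kappa_0}\to\infty$ almost surely. If it fails, there is $\gamma>0$ such that, almost surely, $\widetilde{BF}_{\kappa_0}\leq e^{-\gamma N}$ for all large $N$.
\end{theorem}
\later

The first assertion corresponds to Theorem 4.1 of \citet{Holmes2015}, proved there by Laplace's method and Wilks' theorem. They left consistency under the alternative open.

\section{Discussion and related work}

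The link between Bayes factors and hypergeometric probabilities is old. For uniform priors \eqref{eq:b} reads $b_j=h_j(x+1)(y+1)/(x+y+1)$, which is the formula of \citet{Jeffreys1935} for comparing two proportions. Bayes factors for tables under conjugate priors, including the effect of conditioning on margins, are developed by \citet{Gunel1974}. Lemma~\ref{lem:compare} is a version of Jeffreys' formula that holds up to constants for every beta prior. Closest in technique is \citet{Jiang2017}, who bound permutation probabilities by Dirichlet marginal likelihoods, up to a power of $n$, to control the null tail of a Bayes factor. \citet{Giuffrida2025} write e-variables for tables as a ratio of counts times a ratio of prior masses, and \citet{Wang2026} study mixtures of the type \eqref{eq:cond} as e-variables.

The two devices that we apply to $h_j$ are also classical. That a small set of improbable outcomes has small total probability is the counting step in the converse to the source coding theorem \citep[Chapter 3]{Cover2006}. Estimating a discrete law through ratios of consecutive terms is the textbook treatment of binomial tails \citep[Section VI.3]{Feller1968}, and exponential bounds for hypergeometric tails are given by \citet{Hoeffding1963}. Our contribution is to observe that these devices suffice for the consistency theorem.

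The likelihood ratio proof can itself be shortened, for instance by using Chebyshev's inequality in place of Wilks' theorem. Even then it has to extract a factor $\sqrt N$ from the marginal likelihoods, expand the likelihood ratio to second order, and control the counts near the scale $\sqrt N$. Its expansion also changes form when an entry of the table vanishes. None of these steps occurs in our proofs of Theorems~\ref{thm:null} and~\ref{thm:alt}. The saving is possible because consistency under the null needs only $Nh_j\to\infty$, so the true order of $h_j$ never has to be found.

\section{Conclusions}

Consistency of the truncated P\'olya tree test follows from one comparison with the hypergeometric law and the law of large numbers. The same viewpoint gives almost sure statements and handles the conditional test under both hypotheses. Like the original theorems, our results concern a fixed truncation level. The constants in Lemma~\ref{lem:compare} depend on prior parameters that grow with the level, and we make no claim about the untruncated product.

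\section*{Appendix: Proofs}

The first three proofs establish the consistency theorem, and the remaining three establish the additions in Sections 3.2 and 4. The letter $C$ denotes a positive constant, independent of the data and the sample sizes, whose value may change from line to line.

\proofof{Lemma \ref{lem:compare}}

For $\alpha>0$, the logarithms of $1+(\alpha-1)/i$ and $(1+1/i)^{\alpha-1}$ differ by $O(i^{-2})$, which is summable. So for all $k\geq0$,
\[
\frac{(\alpha)_k}{k!}=\prod_{i=1}^k\Bigl(1+\frac{\alpha-1}{i}\Bigr)\asymp\prod_{i=1}^k\Bigl(1+\frac1i\Bigr)^{\alpha-1}=(k+1)^{\alpha-1}.
\]
As $u+v+1$ is within a factor 2 of $1+\max(u,v)$, this gives
\[
\frac{R_\alpha(u,v)}{R_1(u,v)}\asymp\left(\frac{u+v+1}{(u+1)(v+1)}\right)^{\alpha-1}\asymp\bigl(1+\min(u,v)\bigr)^{1-\alpha}.
\]
Dividing \eqref{eq:b} by \eqref{eq:h}, we obtain $b_j/h_j\asymp m_{j0}^{1-\alpha_{j0}}\,m_{j1}^{1-\alpha_{j1}}\,m_j^{\alpha_{j0}+\alpha_{j1}-1}$.\done

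\proofof{Theorem \ref{thm:null}}

If $F(B_j)=0$, then $b_j=1$ almost surely. Since $J$ is finite and $F(B_\emptyset)=1$, it suffices to show that $b_j\to\infty$ in probability whenever $F(B_j)>0$. By the law of large numbers, $m_j/N\to F(B_j)$ and $m_{ji}/N\to F(B_{ji})$.

If one child has mass zero, say $B_{j0}$, then almost surely $h_j=1$, $m_{j0}=1$ and $m_{j1}=m_j$. Lemma~\ref{lem:compare} gives $b_j\asymp m_j^{\alpha_{j0}}\to\infty$.

If both children have positive mass, Lemma~\ref{lem:compare} reduces the claim to $Nh_j\to\infty$ in probability. As $h_j$ is symmetric in the two samples, we may label them so that $n^{(1)}=N$. Fix $M,\delta>0$, and let $W$ be the set of integers within $\delta N$ of $NF(B_{j0})$. By (a),
\[
\Pr(Nh_j\leq M,\ x_0\in W\mid\text{margins})=\sum_{k\in W:\ h(k)\leq M/N}h(k)\leq(2\delta N+1)\frac MN .
\]
The law of large numbers gives $\Pr(x_0\notin W)\to0$. Hence $\limsup\Pr(Nh_j\leq M)\leq2\delta M$, and $\delta$ is arbitrary.\done

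\proofof{Theorem \ref{thm:alt}}

Each of $m_j,m_{j0},m_{j1}$ lies between 1 and $N+1$, so Lemma~\ref{lem:compare} gives
\begin{equation}\label{eq:poly}
b_j\leq N^Ch_j\qquad(j\in J,\ N\geq2).
\end{equation}
Since every $h_j\leq1$, it follows that $BF_{\kappa_0}\leq N^Ch_\epsilon$.

Put $p_i=F^{(1)}(B_{\epsilon i})$ and $q_i=F^{(2)}(B_{\epsilon i})$. The hypothesis says that $p_0q_1\neq p_1q_0$, and by exchanging the samples we may assume $p_0q_1>p_1q_0$. Choose $0<\delta<\min(p_0,q_1)/2$ so small that
\[
\rho:=\frac{(p_0-2\delta)(q_1-2\delta)}{(p_1+2\delta)(q_0+2\delta)}>1 .
\]
By the strong law, almost surely the table at $\epsilon$ has $|x_i/n^{(1)}-p_i|\leq\delta$ and $|y_i/n^{(2)}-q_i|\leq\delta$ for all large $N$. Starting from this table, take $\lfloor\delta N\rfloor$ steps of the form (b). Together they change each relative frequency by at most $\delta$, so each step multiplies $h$ by at least $\rho$. The last table has probability at most 1. Therefore $h_\epsilon\leq\rho^{-\lfloor\delta N\rfloor}$, and any $\gamma\in(0,\delta\log\rho)$ will do.\done

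\proofof{Lemma \ref{lem:flat}}

Every table with the observed margins and $|k-x_0|\leq r$ has relative frequencies $p_i+O(r/N)$ in both rows. For large $N$ its entries are positive, and (b) gives $h(k-1)/h(k)=1+O(r/N)$ uniformly. These $2r+1$ values of $h$ are therefore within a factor $\exp\{O(r^2/N)\}=N^{o(1)}$ of one another.

The hypergeometric law $h$ has mean $\mu=x(x_0+y_0)/(x+y)$ and variance
\[
\frac{xy(x_0+y_0)(x_1+y_1)}{(x+y)^2(x+y-1)}\leq\min(x,y)\leq N=o(r^2).
\]
Moreover, as $xy/(x+y)\leq N$,
\[
x_0-\mu=\frac{xy}{x+y}\left(\frac{x_0}{x}-\frac{y_0}{y}\right)=o(r).
\]
By Chebyshev's inequality the sum of the $2r+1$ values tends to 1. Each of them is thus $N^{o(1)}/(2r+1)=N^{-1/2+o(1)}$.\done

\proofof{Theorem \ref{thm:as}}

By the strong law, the limits of $m_j/N$ and $m_{ji}/N$ in the proof of Theorem~\ref{thm:null} hold almost surely. That proof then gives $b_j=N^{d_j+o(1)}$ when $B_j$ or one of its children has mass zero. At any other junction, the law of the iterated logarithm shows that Lemma~\ref{lem:flat} applies almost surely with $p_i=F(B_{ji})$. So $h_j=N^{-1/2+o(1)}$, and $b_j=N^{1/2+o(1)}$ by Lemma~\ref{lem:compare}. Multiply over $J$, and note that $d_\emptyset>0$.\done

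\proofof{Theorem \ref{thm:cond}}

We first compare the two partitions. Let $u\in(0,1)$ be a multiple of $2^{-\kappa_0-1}$. Let $\xi_u$ be the $u$-quantile of $\beta F^{(1)}+(1-\beta)F^{(2)}$, and let $Z_u$ count the pooled observations not exceeding $\xi_u$. The set of these observations and the set of observations of rank at most $nu$ are nested, so they differ by $|Z_u-\lfloor nu\rfloor|$ elements. Almost surely this is $o(N)$, by the strong law and $n=O(N)$. Under $H_{0,\kappa_0}$ both distribution functions equal $u$ at $\xi_u$, and the law of the iterated logarithm improves the bound to $o(r)$. So the tables formed from ranks differ entrywise from those of the fixed partition by $o(N)$ in general, and by $o(r)$ under the null.

Next, the density of $\logit\theta^{(1)}$ is $g(z)\propto e^{\alpha_{j0}z}(1+e^z)^{-\alpha_{j0}-\alpha_{j1}}$, which lies between $C^{-1}e^{-C|z|}$ and $C$. Hence the density $f(t)=\int g(t+z)g(z)\,dz$ of $T$ satisfies
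\begin{equation}\label{eq:density}
C^{-1}e^{-C|t|}\leq f(t)\leq C .
\end{equation}

Suppose that $H_{0,\kappa_0}$ holds. By the comparison above, Lemma~\ref{lem:flat} applies almost surely at every $j\in J$, with $p_0=p_1=2^{-l(j)-1}$. In $S(T)$ keep only the terms with $r/2\leq|k-x_0|\leq r$ and $(k-x_0)T\geq0$. There are at least $r/2$ of them, so uniformly in $T$,
\[
S(T)\geq\frac r2\,N^{-1/2+o(1)}e^{r|T|/2}=N^{o(1)}e^{r|T|/2}.
\]
By \eqref{eq:cond} and \eqref{eq:density}, $1/\tilde b_j\leq N^{o(1)}\int e^{-r|t|/2}\,dt=N^{-1/2+o(1)}\to0$. This proves the first assertion.

For the second, consider any table. By (b), the ratios $h(k-1)/h(k)$ within the support of $h$ increase with $k$ and lie in $[n^{-2},n^2]$. We can therefore choose $t$ with $|t|\leq2\log n$ and
\[
\frac{h(x_0-1)}{h(x_0)}\leq e^t\leq\frac{h(x_0)}{h(x_0+1)},
\]
where the right side is $\infty$ if $h(x_0+1)=0$. For this $t$, the sequence $h(k)e^{(k-x_0)t}$ is largest at $k=x_0$, where it equals $h_j$. If $|T-t|\leq1/n$, each of the at most $n+1$ nonzero terms of $S(T)$ is then at most $e\,h_j$. By \eqref{eq:cond} and \eqref{eq:density},
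\[
\frac1{\tilde b_j}\geq\frac{\Pr_T(|T-t|\leq1/n)}{e\,(n+1)\,h_j}\geq\frac{n^{-C}}{h_j}.
\]
Since $n=O(N)$, the bound \eqref{eq:poly} holds for $\tilde b_j$. If $H_{0,\kappa_0}$ fails, the fixed partition satisfies the hypothesis of Theorem~\ref{thm:alt}. The relative frequencies in the rank tables converge almost surely to the cell probabilities of that partition. The proof of Theorem~\ref{thm:alt} used only this convergence and \eqref{eq:poly}, so it applies to $\widetilde{BF}_{\kappa_0}$ unchanged.\done

\end{document}
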